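# Detecting a lost record in the $M/G/\infty$ queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the loss of one epoch can be detected from the superposed arrival–departure data of an $M/G/\infty$ queue with known parameters. Suppose that the service density is bounded away from zero on bounded intervals and is asymptotic to $cx^{-2}$. Then there is a critical arrival rate, of order $1/c$ and at least $1/(4c)$. Below it the complete and defective records have singular laws, and above it they have equivalent laws. Next, let the arrival rate $\lambda$ grow, and contaminate a service distribution having finite variance and a uniformly continuous log-density by a fraction $\theta/\lambda$ of service times with density asymptotic to $x^{-2}$. For $0\le\theta<1/4$, the horizon needed for detection is $\exp\{\lambda(\gamma+o(1))/(1-4\theta)\}$, where $\gamma$ is the value of an explicit variational problem. For $\theta>1/4$, even an infinite record is asymptotically useless.

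*Keywords:* Gauss–Poisson process; heavy traffic; $M/G/\infty$ queue; Palm measure; phase transition

## 1. Introduction

### Background and motivation

In the $M/G/\infty$ queue, customers arrive at the points of a Poisson process of rate $\lambda$ and stay for independent times with distribution $G$. Brown [2] showed that $G$ can be recovered from arrival and departure epochs that are not matched to customers. Goldenshluger [5] went on to the *superposed* data, where an epoch does not even carry its type. His variance bounds for estimating $G(x_0)$ have the same form with and without the types.

These methods presuppose that the record is complete. We ask whether the record can certify this. If a single epoch has been lost, can the loss be detected, and how long must one observe?

When types are recorded, a loss shifts the reconstructed queue length by one at all later times. Without types, only the parity of the queue length can be followed. A loss then changes the sign of a quantity whose mean is $e^{-2\rho}$, where $\rho$ is the traffic intensity, and which is undefined when $\rho=\infty$. For this problem the two observation schemes turn out to be very different.

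### Main results

(a) Suppose that the service density $g$ is bounded away from zero on bounded intervals and that $g(x)\sim cx^{-2}$. With types, a loss is detectable for every $\lambda$. Without types, it is detectable below a critical rate $\lambda_c\in[1/(4c),K_0/c]$ and not above it. Here $K_0$ is an absolute constant (Theorem 1).

(b) Let $G=(1-\theta/\lambda)G_0+(\theta/\lambda)G_1$, where $G_0$ has finite variance and a uniformly continuous log-density, and $G_1$ has density asymptotic to $x^{-2}$. For $0\le\theta<1/4$ and $\lambda\to\infty$, the best test passes from useless to consistent at
$$\log T\sim\frac{\gamma\lambda}{1-4\theta},$$
where $T$ is the horizon and $\gamma=\gamma(G_0)$ is defined in (5.1) below (Theorem 2). With types, any horizon $T\gg\lambda$ suffices.

(c) In the same setting with $\theta>1/4$, the total variation distance between the infinite records tends to zero. Hence the constant $1/4$ in (a) cannot be improved (Corollary 1).

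The main difficulty is to bound the power of *all* tests, since the likelihood is a sum over all pairings of the epochs. We avoid the likelihood by moving the unmatched epoch out of the observation window, one scale at a time, while controlling the $\chi^2$ cost.

### Further related literature

The superposed process is a Gauss–Poisson process [11], and its identifiability goes back to [10]. Our question concerns deletion tolerance and rigidity in the sense of Holroyd and Soo [6] and Ghosh and Peres [4]. The closest work is that of Peres and Sly [13]. They show that a one-dimensional lattice with symmetric $\alpha$-stable perturbations is deletion singular if and only if $\alpha\ge1$. They also construct a process in which one deletion is detectable but two are not. Their one-dimensional tests are linear statistics, and our Proposition 3 adapts them to data with types. Linear statistics cannot detect a loss in the superposed process, which fluctuates more than a Poisson process. We know of no earlier detection thresholds for it.

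The form of (c), a sharp tail constant attained when the short-range activity is large, has precedents in inverse-square percolation [1, 12] and in robust reconstruction on trees [7]. The factor $1/(1-4\theta)$ resembles the renormalization of tunnelling rates in dissipative two-state systems [9]. For quantum systems under power-law noise, see [3]. We use no results from these five works.

### Organization of the paper

Section 2 states the testing problem, and Section 3 gives two preliminary facts. Section 4 treats a fixed queue, Section 5 treats heavy traffic, and Section 6 lists what remains open. The proofs are in the Appendices.

## 2. Problem formulation

Throughout, $G$ has a density $g$ on $(0,\infty)$, $\sigma\sim G$, and $\bar G=1-G$. The pairs $(\tau_j,t_j)$ of arrival and departure epochs form a Poisson process on $\{u<v\}$ with intensity
$$\mu(\mathrm du,\mathrm dv)=\lambda g(v-u)\,\mathrm du\,\mathrm dv .$$
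Put $M=\sum_j\varepsilon_{\tau_j}$, $N=\sum_j\varepsilon_{t_j}$ and $S=M+N$.

Suppose that an epoch occurred at time $0$ and was not recorded. By the Mecke formula [8], what remains (the reduced Palm version of $S$) is distributed as $S+\varepsilon_U$. Here $U=\pm\sigma$ is the other epoch of the same customer, the sign is fair, and the sign, $\sigma$ and $S$ are independent.

Let $P$ and $P^+$ be the laws of $S$ and $S+\varepsilon_U$, and let $\Delta(T)$ be the total variation distance between their restrictions to $[-T,T]$. With $\lambda$ and $G$ known, $1-\Delta(T)$ is the smallest sum of the two error probabilities of a test. We call the loss *detectable* if $\Delta(\infty):=\lim_{T\to\infty}\Delta(T)=1$, that is, if $P\perp P^+$. We write $\Delta^*(T)$ for the corresponding distance when $(M,N)$ is observed.

## 3. Preliminaries

Let $\zeta:\mathbb R\to\mathbb C$ be bounded, measurable and equal to one outside a bounded set. Define
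$$k_\zeta(u,v)=1-\zeta(u)\zeta(v),\qquad Y(\zeta)=\exp\Big\{\int k_\zeta\,\mathrm d\mu\Big\}\prod_{s\in S}\zeta(s).$$
The first statement is a form of the known generating functional of $S$; see [5, Remark 1(c)].

**Proposition 1.** *One has $\mathrm EY(\zeta)=1$ and $\mathrm E\,Y(\zeta)\overline{Y(\zeta')}=\exp\int k_\zeta\overline{k_{\zeta'}}\,\mathrm d\mu$. In particular, for a bounded interval $I$,*
$$\mathrm E(-1)^{S(I)}=r(|I|),\qquad r(t):=\exp\{-4\lambda\mathrm E(\sigma\wedge t)\}.$$

The second is an analogue of [13, Proposition 1.5].

**Proposition 2.** *If $g>0$ almost everywhere, then $P$ and $P^+$ are either singular or equivalent. There is $\lambda_c=\lambda_c(G)\in[0,\infty]$ such that they are singular for $\lambda<\lambda_c$ and equivalent for $\lambda>\lambda_c$.*

## 4. Detection in a fixed queue

### 4.1. Arrival–departure data

For comparison, we begin with the easy case.

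**Proposition 3.** *If $\lambda\mathrm E(\sigma\wedge x)^2\le Ax$ for all $x\ge x_0$, then for all $n\ge1$*
$$1-\Delta^*(2^nx_0)\le CA/n+\bar G(x_0),$$
*where $C$ is an absolute constant. In particular, if $\bar G(x)=O(1/x)$, then $\Delta^*(\infty)=1$ for every $\lambda$.*

### 4.2. Superposed arrival–departure data

Let $\kappa=\liminf_{x\to\infty}\mathrm E(\sigma\wedge x)/\log x$.

**Theorem 1.** (i) *If $\lambda\kappa<1/4$, the loss is detectable.*

(ii) *Let $g$ be bounded away from zero on $(0,a)$ for every $a$. If $\lambda\liminf_{x\to\infty}x^2g(x)>K_0$, where $K_0$ is an absolute constant, then $P$ and $P^+$ are equivalent.*

*In particular, if such a density satisfies $x^2g(x)\to c\in[0,\infty]$, then $1/(4c)\le\lambda_c\le K_0/c$.*

**Remark 1.** (a) Part (i) covers every $G$ with finite mean, and also queues with infinitely many customers present at all times.

(b) Under (i), the proof recovers the parity of the number of epochs in a bounded interval from the epochs outside it. By contrast, if $g>0$, two independent added points with densities are never detectable (see A.2).

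## 5. The observation horizon in heavy traffic

Fix $\theta\ge0$ and let
$$G=(1-\theta/\lambda)G_0+(\theta/\lambda)G_1,\qquad\lambda\to\infty .$$
Thus long customers arrive at the fixed rate $\theta$, and $\theta=0$ is ordinary heavy traffic.

**Assumption A.** $G_0$ has finite variance and a positive density $g_0$ such that $\log g_0$ is uniformly continuous on $[0,\infty)$. $G_1$ has a density $g_1$ with $x^2g_1(x)\to1$.

A *profile* is a bounded measurable function $\eta:\mathbb R\to\mathbb C$ that equals $-1$ on $(-\infty,0]$ and $1$ on $(b,\infty)$ for some $b\ge0$. Define
$$\gamma=\inf_\eta\mathcal E(\eta),\qquad\mathcal E(\eta)=\iint_{u<v}|1-\eta(u)\eta(v)|^2g_0(v-u)\,\mathrm du\,\mathrm dv .\tag{5.1}$$

**Theorem 2.** *Under Assumption A, the following hold as $\lambda\to\infty$.*

(i) *If $0\le\theta<1/4$, then*
$$\Delta(T_\lambda)\to\begin{cases}0,&\text{if }\ \limsup\lambda^{-1}\log T_\lambda<\gamma/(1-4\theta),\\[2pt]1,&\text{if }\ \liminf\lambda^{-1}\log T_\lambda>\gamma/(1-4\theta).\end{cases}$$

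(ii) *If $\theta=1/4$, then $\Delta(e^{C\lambda})\to0$ for every $C$.*

(iii) *If $\theta>1/4$, then $\Delta(\infty)\to0$.*

The mixture $(1-q)G_0+qG_1$ has $\kappa=q$. Theorems 1(i) and 2(iii), with Proposition 2, therefore give the following.

**Corollary 1.** *Under Assumption A, $\lambda_c\big((1-q)G_0+qG_1\big)\sim1/(4q)$ as $q\downarrow0$.*

**Remark 2.** (a) Let $\alpha$ be the mean of $G_0$. The profile with $b=0$ gives $\gamma\le4\alpha$, and it corresponds to a test based on parity alone. This exponent is not optimal in general. For exponential $G_0$, taking $\eta=0$ on $(0,\alpha\log3]$ gives $\gamma\le(2+\log3)\alpha$.

(b) Always $\gamma>0$. Indeed, by continuity, for every $\ell$ the average $m$ of $\eta$ over some interval of length $\ell$ is purely imaginary. By Jensen's inequality, the integral of $|1-\eta(u)\eta(v)|^2$ over pairs $u<v$ in that interval is at least $|1-m^2|^2\ell^2/2\ge\ell^2/2$. Integrating over the level sets of $g_0$ also gives $\gamma\ge\alpha$ when $g_0$ is nonincreasing.

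(c) Proposition 3 applies with $x_0=\lambda$ and a fixed $A$. So $\Delta^*(T_\lambda)\to1$ for every $\theta$ as soon as $T_\lambda/\lambda\to\infty$.

## 6. Concluding remarks

1. The constant $1/4$ is shown to be sharp in the limit of small contamination. For a fixed $G$, such as a Pareto distribution, we do not know whether $\lambda_c=1/(4c)$.

2. We do not determine $\Delta(\infty)$ at $\theta=1/4$. We also have no closed form for $\gamma$, even for exponential service.

## Appendix A: Proofs for Section 3

### A.1. Proof of Proposition 1

Campbell's formula gives $\mathrm E\prod_{s\in S}\zeta(s)=\exp\{-\int k_\zeta\,\mathrm d\mu\}$. Apply it also to $\zeta\overline{\zeta'}$, noting that $k_{\zeta\overline{\zeta'}}=k_\zeta+\overline{k_{\zeta'}}-k_\zeta\overline{k_{\zeta'}}$. The pairs with exactly one endpoint in $I$ have mass $2\lambda\mathrm E(\sigma\wedge|I|)$, which gives the last formula. □

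### A.2. Proof of Proposition 2

The variable $U$ has a positive density, so all translates of $P^+$ are equivalent. Both parts of the Lebesgue decomposition of $P$ with respect to $P^+$ are therefore translation invariant. As a factor of a mixing Poisson process, $P$ is ergodic, so one part vanishes.

If $P\ll P^+$, adding another independent copy of $U$ gives $P^+\ll P^{++}$. The two added points have a law absolutely continuous with respect to $\mu$, so $P^{++}\ll P$ by the Mecke formula. This proves the dichotomy. Finally, $\Delta(\infty)$ is nonincreasing in $\lambda$, because the observer can superpose an independent queue. □

## Appendix B: Construction of tests

### B.1. Proof of Proposition 3

Let $f_L$ equal $1$ on $[-L,L]$, vanish outside $[-2L,2L]$, and be linear in between. The statistic $D_L=\int f_L\,\mathrm d(N-M)=\sum_j\{f_L(t_j)-f_L(\tau_j)\}$ has mean zero. For $x_0\le L'\le L$, the Cauchy–Schwarz inequality gives
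$$|\operatorname{cov}(D_L,D_{L'})|\le6\lambda L^{-1}\mathrm E[(\sigma\wedge L)(\sigma\wedge L')]\le6A(L'/L)^{1/2}.$$
So the average of $D_L$ over $L=2^ix_0$, $0\le i<n$, has variance at most $CA/n$. A loss shifts it by $\pm1$ whenever $|U|\le x_0$. Chebyshev's inequality finishes the proof. □

### B.2. Proof of Theorem 1(i)

Define
$$V_L=L^{-2}\int_{-2L}^{-L}\int_L^{2L}\frac{(-1)^{S(x,y]}}{r(y-x)}\,\mathrm dy\,\mathrm dx .$$
Then $\mathrm EV_L=1$, and adding a point in $(-L,L)$ changes the sign of $V_L$.

Choose $a$ with $4\lambda\kappa<a<1$. The continuous function $t^ar(t)$ is unbounded. Hence there are arbitrarily large $L$ such that $r(t)\le(4L/t)^ar(4L)$ for all $t\le4L$. We consider only these $L$.

For intervals $I\subset[-2L,-L]$ and $J\subset[L,2L]$, Proposition 1 gives
$$\mathrm E(-1)^{S(I)+S(J)}=r(|I|)\,r(|J|)\,e^{4\mu(I\times J)}.$$
Since $\mu(I\times J)\le\lambda\int_{2L}^{3L}\bar G$, the last factor is at most $r(2L)/r(4L)\le2^a$. Therefore
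$$\mathrm EV_L^2\le2^ar(4L)^{-2}\Big(\frac2L\int_0^Lr(t)\,\mathrm dt\Big)^2\le C .$$

The variable $V_L$ is independent of the customers with both epochs in $(-L,L)$. As $L\to\infty$ these generate the whole $\sigma$-field, so $V_L\to1$ weakly in $L^2$. Choose a subsequence with $|\operatorname{cov}(V_{L_i},V_{L_j})|\le2^{-j}$ for $i<j$. Its averages tend in probability to $1$ under $P$ and to $-1$ under $P^+$. □

### B.3. Proof of the convergence to one in Theorem 2(i)

Choose a profile $\eta$ and $\theta'\in(\theta,1/4)$ with $\mathcal E(\eta)/(1-4\theta')<\liminf\lambda^{-1}\log T_\lambda$. Constants below do not depend on $\lambda$, which is large. For $L\ge\lambda$, put
$$\zeta_{x,y}(s)=\eta(s-x)\eta(s-y),\qquad V_L=L^{-2}\int_{-2L}^{-L}\int_L^{2L}Y(\zeta_{x,y})\,\mathrm dy\,\mathrm dx .$$
The function $\zeta_{x,y}$ equals $-1$ on $[-L/2,L/2]$ and $1$ outside $[-3L,3L]$. We shall use that $\lambda\bar G(x)\le C/x$ for $x\ge\lambda/4$.

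$1^0$. *Second moment.* We bound $\int|k_{\zeta_{x,y}}k_{\zeta_{x',y'}}|\,\mathrm d\mu$. Pairs of length at least $L$ contribute at most $CL\lambda\bar G(L)\le C$. A shorter pair lies in $(-\infty,L]$ or in $(0,\infty)$. With $k_t=k_{\eta(\cdot-t)}$, defined by the same formula as $k_\zeta$, the shorter pairs thus contribute at most
$$\Gamma(|x-x'|)+\Gamma(|y-y'|),\qquad\Gamma(t):=\int_{v-u<L}|k_0k_t|\,\mathrm d\mu .$$

The $G_0$-part of $\Gamma(t)$ is at most $\lambda\mathcal E(\eta)$, by the Cauchy–Schwarz inequality. Its integrand vanishes unless $u\le b$ and $v>t$, so for $t\ge\lambda$ this part is at most $C\lambda\int_{t-b}^\infty\bar G_0\le C$.

In the $G_1$-part, pairs with an endpoint in $[0,b]\cup[t,t+b]$ contribute at most $C$. The others contribute at most $4\theta\int_t^L\bar G_1\le C+4\theta'\log(L/t)$. Proposition 1 now gives
$$\mathrm E|V_L|^2\le C\Big(\frac1L\int_0^Le^{\Gamma(t)}\,\mathrm dt\Big)^2\le C\big\{1+e^{\lambda\mathcal E(\eta)}(\lambda/L)^{1-4\theta'}\big\}^2 .$$
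This is bounded for $L\ge L_*:=\lambda\exp\{\lambda\mathcal E(\eta)/(1-4\theta')\}$.

$2^0$. *Averaging over scales.* Let $\lambda\le L'\le L/12$. A pair that affects both $V_L$ and $V_{L'}$ has an endpoint in $[-3L',3L']$ and length at least $L/4$. Such pairs have mass at most $CL'/L$, so $|\operatorname{cov}(V_L,V_{L'})|\le CL'/L$.

The average of $V_L$ over $L=12^iL_*$, $1\le i\le\log\lambda$, therefore has mean one and variance $O(1/\log\lambda)$. It is observable on $[-T_\lambda,T_\lambda]$. Under $P^+$ its sign is reversed whenever $|U|\le L_*$, an event whose probability tends to one. □

## Appendix C: Bounds for all tests

### C.1. Signed measures and norms

The product $FF'$ of two finite signed measures on point configurations is the image of $F\otimes F'$ under superposition. The unit $1$ is the unit mass at the empty configuration. Let $m_I$ be the law of one uniform point in an interval $I$. A *polynomial on $W$* is a real polynomial in finitely many $m_I$ with $I\subset W$. It is *even* or *odd* if all its monomials have even or odd degree.

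For a finite positive measure $R$, let $|F|_R$ be the $L^2(R)$-norm of $\mathrm dF/\mathrm dR$, or $\infty$ if $F\not\ll R$. If $R\le cR'$, then $|F|_{R'}\le c^{1/2}|F|_R$. These norms do not increase under measurable maps, so
$$|FF'|_{RR'}\le|F|_R|F'|_{R'},\qquad\Big|\sum_nF_n\Big|^2_{\sum_nR_n}\le\sum_n|F_n|_{R_n}^2 .\tag{C.1}$$

A *rate* is a locally integrable function $h\ge0$ on $[0,\infty)$. For a bounded interval $W$, let $\Phi_{h,W}$ be the law of the endpoints of a Poisson process of pairs $u<v$ in $W$ with intensity $h(v-u)$. For a polynomial $f$ on $W$, put
$$\|f\|_{h,W}=|f\Phi_{h,W}|_{(1+m_W)\Phi_{h,W}} .$$
For even $f$ only the term $1$ of the reference measure matters, and for odd $f$ only the term $m_W$. By (C.1) and superposition of Poisson processes, we have the following.

(N1) The norm is nonincreasing in $h$. Enlarging $W$ to $W'$ multiplies it by at most $(|W'|/|W|)^{1/2}$, and does not increase it if $f$ is even. If $f$ is even and $I\subset W$, then $\|m_If\|_{h,W}\le(|W|/|I|)^{1/2}\|f\|_{h,W}$.

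(N2) If $h\le\lambda g$ and $f$ is even or odd, then $|fP|_{\rm TV}\le\|f\|_{h,W}$.

(N3) Let the polynomial $Z$ be the law of a pair of points in $W$, with $\nu Z$ dominated by $h(v-u)\,\mathrm du\,\mathrm dv$. Then $\|\sum_ib_i(Z-1)^i\|_{h,W}^2\le\sum_ib_i^2\,i!\,\nu^{-i}$.

For (N3), note that $\Phi_{h,W}$ has the factor $e^{\nu(Z-1)}$. The densities of $(z-1)^ie^{\nu(z-1)}$ with respect to the Poisson law $e^{\nu(z-1)}$ are the Charlier polynomials, which are orthogonal with squared norms $i!\,\nu^{-i}$.

**Lemma 1.** *Let $f_1,\dots,f_r$ be polynomials on disjoint intervals $W_i\subset W$, and let $q$ be a polynomial on $W$. If $h'\ge\varrho|W|^{-2}$ on $[0,|W|]$ for some $\varrho>0$, then*
$$\|qf_1\cdots f_r\|_{h+h',W}\le C\prod_i\|f_i\|_{h,W_i}.$$
*The constant depends only on $\varrho$, $r$, the coefficients and degree of $q$, and the ratios of $|W|$ to the lengths of the $W_i$ and of the intervals in $q$.*

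*Proof.* Put $m=m_W$, $F=qf_1\cdots f_r\Phi_{h,W}$ and $R=(1+m)\Phi_{h,W}$. Since $m_I\le(|W|/|I|)m$, (C.1) shows that for some $d$ the norm of $F$ relative to $\sum_{i\le d}m^{2i}R$ is at most $C\prod_i\|f_i\|_{h,W_i}$.

We may take $h'=\varrho|W|^{-2}$. Then $\Phi_{h',W}=\sum_n\pi_nm^{2n}$, where $(\pi_n)$ is the Poisson law with mean $\varrho/2$. With $\bar\pi_n=\min_{0\le i\le d}\pi_{n+i}$,
$$\sum_n\bar\pi_nm^{2n}\sum_{i\le d}m^{2i}R\le(d+1)\Phi_{h',W}R .$$
Apply (C.1) to $F\Phi_{h',W}=\sum_n\pi_nm^{2n}F$, and use $\sum_n\pi_n^2/\bar\pi_n<\infty$. □

**Lemma 2.** *Let $f_j$ be finitely many even polynomials of total mass zero on intervals $W_j\subset W$, each of which meets at most $C$ of these intervals. Let $q_j$ be even polynomials on $W$. Then*
$$\Big\|\sum_jf_jq_j\Big\|_{h+h',W}^2\le C\sum_j\|f_j\|_{h,W_j}^2\|q_j\|_{h',W}^2 .$$

*Proof.* Take independent pair processes in $W$ with rates $h$ and $h'$. Let $X_j$ be the density of $f_j\Phi_{h,W_j}$ with respect to $\Phi_{h,W_j}$, evaluated at the pairs of the first process that lie in $W_j$. Define $X_j'$ similarly from $q_j$ and the whole second process. The density whose norm we need is the conditional expectation of $\sum_jX_jX_j'$ given all endpoints. The $X_j$ have mean zero, so terms with disjoint intervals are orthogonal. □

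### C.2. Moving a point out of the window

Fix $\ell>0$, a rate $h$, and an odd real polynomial $p$ with $p(1)=1$. Call $[j\ell,(j+1)\ell)$ the $j$th *block*, let $m_j$ be the law of a uniform point in it, and put $\psi_j=p(m_j)$. This is a signed substitute for $m_j$ with total mass one. Define
$$\beta=\|\psi_0-m_0\|,\qquad\epsilon=\max\big\{\|\psi_1-\psi_0\|,\ \|\psi_0\psi_j-1\|:0\le j\le6\big\}.\tag{C.2}$$
Each norm is taken with rate $h$, on the smallest interval containing the blocks involved. Let $\Delta_0(T)$ be the total variation distance between the restrictions of $m_0P$ and $P$ to $[-T,T]$.

**Proposition 4.** *Let $\theta\ge0$ and $s>\max\{\frac12-2\theta,-\frac12\}$, with $s\ne0$. If $\lambda g(x)\ge h(x)+\theta(x\vee\ell)^{-2}$ for all $x>0$, then*
$$\Delta_0(T)\le C(\theta,s)\{\beta+\epsilon(T/\ell)^{s\vee0}\},\qquad T\ge\ell .$$

*Proof.* Since $\Delta_0\le1$, we may assume that the expression in braces is smaller than any prescribed constant depending on $\theta$ and $s$.

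$1^0$. *The case $\theta=0$.* Let $n$ be the least integer with $2n\ell>T$. The factors $\psi_0\psi_1,\psi_2\psi_3,\dots$ live on disjoint intervals and have mass one. Hence (C.1) gives
$$|(\psi_0\cdots\psi_{2n-1}-1)P|_{\rm TV}\le\{(1+\epsilon^2)^n-1\}^{1/2}\le(2n)^{1/2}\epsilon .$$
Pairing the factors the other way gives $|\psi_0(\psi_1\cdots\psi_{2n}-1)P|_{\rm TV}\le(1+\beta)(2n)^{1/2}\epsilon$. Restriction to $[-T,T]$ replaces $\psi_{2n}$ by $1$. Together with $|(\psi_0-m_0)P|_{\rm TV}\le\beta$, these two bounds prove the claim.

$2^0$. *Scales.* Now let $\theta>0$. Fix $\theta'\in(0,\theta)$ with $\theta'\le\frac12$ and $\frac12-2\theta'<s$, and put $\varrho=(\theta-\theta')/576$. For an integer $B\ge13$, let $\ell_k=\ell B^k$ and
$$\phi_k=\varrho\ell_k^{-2}\mathbf 1_{[0,12\ell_k]},\qquad h_0=h,\qquad h_{k+1}=h_k+\phi_k+\theta'x^{-2}\mathbf 1_{[\ell_k,\ell_{k+1})}+\phi_{k+1}.$$
Since $\sum_k\phi_k\le288\varrho(x\vee\ell)^{-2}$, we have $h_k\le\lambda g$ for every $k$.

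The blocks of level $k$ are $[j\ell_k,(j+1)\ell_k)$. Let $m_j^{(k)}$ and $\psi_j^{(k)}$ be the averages of the $m_i$ and $\psi_i$ over such a block. The *window* of an expression involving the level-$k$ blocks $i,\dots,j$ consists of the blocks $i-2,\dots,j+2$. Define $\epsilon_k$ as in (C.2), using $\psi^{(k)}$, the rate $h_k$ and these windows. By (N1) and (C.1),
$$\epsilon_0\le2\epsilon,\qquad\|\psi_j^{(k)}-m_j^{(k)}\|\le\sqrt5\,\beta .$$
We shall prove that
$$\epsilon_{k+1}\le\{C_1B^{1/2-2\theta'}+C_B(\epsilon_k+\beta)\}\,\epsilon_k .\tag{C.3}$$
Here $C_1$, and $C$ below, depend only on $\theta$ and $\theta'$, while $C_B$ depends also on $B$.

$3^0$. *Negligible terms.* Drop the superscript $k$, and put
$$d_j=\psi_{j+1}-\psi_j,\qquad\delta_j=\psi_j-m_j,\qquad e_{j,r}=\psi_j\psi_{j+r}-1 .$$
Let $W$ be the window of the level-$(k+1)$ expression being estimated. It contains the windows of all the level-$k$ expressions used below.

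Write $f\equiv f'$ if $f-f'$ is a sum of terms
$$q\,d_jd_i,\qquad q\,d_j\delta_i,\qquad q\,d_je_{i,5},\qquad q\,d_j\delta_i\delta_{i'},$$
where $q$ is a polynomial in the $m_a$ and the other factors have disjoint windows. The polynomials $q$ and the number of terms will depend only on $B$ and $\theta'$. Lemma 1 with $h'=\phi_{k+1}$ then gives
$$\|f-f'\|_{h_{k+1},W}\le C_B\,\epsilon_k(\epsilon_k+\beta).$$
The relation $\equiv$ is preserved under multiplication by polynomials in the $m_a$.

If $a,a'\le j-5$, or if $a,a'\ge j+6$, then
$$\psi_ad_j\equiv\psi_{a'}d_j\equiv m_{a'}d_j,\qquad m_am_{a'}d_j\equiv d_j .\tag{C.4}$$
The first two relations hold because $\psi_a-\psi_{a'}$ is a signed sum of $d_i$, and $\psi_{a'}-m_{a'}=\delta_{a'}$. For the last, use them to move $(a,a')$ to $(j-10,j-5)$ or $(j+6,j+11)$, and then apply
$$m_am_{a'}-1=e_{a,5}-m_a\delta_{a'}-m_{a'}\delta_a-\delta_a\delta_{a'} .$$

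$4^0$. *Reduction to one sum.* Write $\Psi_J=\psi_J^{(k+1)}$ for $0\le J\le6$. Pick independent uniform level-$k$ indices in the level-$(k+1)$ blocks $0$ and $J$, and order them as $a\le b$. For weights $c_j$, put
$$\Sigma=\sum_jc_j\psi_{j-5}d_j .$$
By telescoping and (C.4),
$$\Psi_0\Psi_J-1\equiv\mathrm E\,e_{a,(b-a)\wedge5}+\Sigma,\qquad c_j=\Pr\{a+5\le j<b\}.$$
The first term is a combination of $O(B)$ terms $e_{i,r}$ with coefficients at most $2/B$. By Lemma 2, its norm is at most $CB^{-1/2}\epsilon_k$.

Next take $J=1$, and let $m_*$ be the average of the $m_i$ over $-B-5\le i<-5$. By (C.4), $d_j\equiv m_*^2d_j\equiv m_*\psi_{j-5}d_j$ for $j\ge0$. Hence
$$\Psi_1-\Psi_0=\sum_jc_jd_j\equiv m_*\Sigma,\qquad c_j=\Pr\{a\le j<b\}.$$
By (N1), multiplying an even polynomial by $m_*$ costs at most a factor $\sqrt6$.

In both cases $0\le c_j\le1$, $|c_{j+1}-c_j|\le2/B$, and $c_j=0$ unless $0\le j<(J+1)B$. To prove (C.3), it remains to show that $\Sigma\equiv\Sigma'$ for an even polynomial $\Sigma'$ of norm at most $CB^{1/2-2\theta'}\epsilon_k$.

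$5^0$. *Estimating the sum.* Put $v_j=\frac12(m_{j-5}-m_{j+6})d_j$. Then
$$\psi_{j-5}d_j\equiv\tfrac12(\psi_{j-5}+\psi_{j+6})d_j+v_j .$$
The first part telescopes, because
$$(\psi_{j-5}+\psi_{j+6})d_j=e_{j-5,6}-e_{j,6}+e_{j+1,5}-e_{j-5,5}.$$
After summation by parts, Lemma 2 bounds its contribution by $CB^{-1/2}\epsilon_k\le CB^{1/2-2\theta'}\epsilon_k$.

We turn to $v_j$. Lemma 1 gives $\|v_j\|\le C\epsilon_k$, with rate $h_k+\phi_k$ on the blocks $j-5,\dots,j+6$. For $a\le j-5$ and $b\ge j+6$, (C.4) gives the key relation
$$m_am_bv_j\equiv\tfrac12(m_b-m_a)d_j\equiv-v_j .\tag{C.5}$$
Let $Z_j$ be the convex combination of these $m_am_b$, over $b-a<B$, with weights $\theta'(b-a+1)^{-2}/\nu$. The normalizing constant is
$$\nu=\theta'\sum_{r=11}^{B-1}\frac{r-10}{(r+1)^2}\ge\theta'\log B-C .$$
The measure $\nu Z_j$ is dominated by the pair intensity with rate $\theta'x^{-2}\mathbf 1_{[\ell_k,\ell_{k+1})}$. Put
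$$Q(z)=\frac1A\sum_{i\le n}\frac{\{2\nu(1-z)\}^i}{i!},\qquad A=\sum_{i\le n}\frac{(4\nu)^i}{i!},$$
where $n$ is so large that $A\ge e^{4\nu}/4$. Since $Q(-1)=1$, (C.5) implies $v_j\equiv Q(Z_j)v_j$. By (N3), for the rate just mentioned,
$$\|Q(Z_j)\|\le A^{-1/2}\le CB^{-2\theta'} .$$
The $v_j$ are even and have mass zero, so Lemma 2 gives
$$\Big\|\sum_jc_jv_jQ(Z_j)\Big\|_{h_{k+1},W}\le CB^{1/2-2\theta'}\epsilon_k .$$
This proves (C.3).

$6^0$. *Conclusion.* Choose $B$ with $C_1B^{1/2-2\theta'}\le B^s/2$, and let $K$ be the least integer with $\ell_K>T$. By (C.3) and the initial smallness assumption, induction gives $\epsilon_k\le2\epsilon B^{ks}$ for $k\le K$.

The difference $\psi_0^{(k+1)}-\psi_0^{(k)}$ is an average of sums of fewer than $B$ level-$k$ increments $d_j$. Hence (N2) gives
$$|(m_0-\psi_1^{(K)})P|_{\rm TV}\le\beta+B\sum_{k\le K}\epsilon_k\le\beta+C(\theta,s)\,\epsilon(T/\ell)^{s\vee0}.$$
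The measure $\psi_1^{(K)}$ has mass one and places no point in $[-T,T]$. So $\psi_1^{(K)}P$ and $P$ have the same restriction there. □

### C.3. Proof of Theorem 1(ii)

Take $p(z)=z$ and $h=K\ell^{-2}\mathbf 1_{[0,7\ell]}$. Then $\beta=0$. By (N3), (N1) and the identity
$$m-m_0=m_0(mm_0-1)-m(m_0^2-1),\tag{C.6}$$
used with $m=m_1$, we have $\epsilon\le4K^{-1/2}$.

Apply Proposition 4 with $\theta=1$ and $s=-1/4$. For a large absolute constant $K$, it gives $\Delta_0(\infty)<1$ provided that $\lambda g(x)\ge K_0(x\vee\ell)^{-2}$, where $K_0=49K+1$. Under the hypothesis of the theorem, this inequality holds for large $\ell$. The law of $U$ dominates a positive multiple of $m_0$, so $P^+$ is not singular to $P$. Proposition 2 completes the proof. □

### C.4. The exponent $\gamma$

**Proposition 5.** *Let $G_0$ satisfy Assumption A, and let $0<c<\gamma$. For arbitrarily large $\ell$ there are odd real polynomials $p=p_\Lambda$ with $p(1)=1$ such that, for $h=\Lambda g_0$, the quantities (C.2) satisfy $\beta\to0$ as $\Lambda\to\infty$, and $\epsilon\le e^{-c\Lambda/2}$ for all large $\Lambda$.*

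Fix $c<c_1<c_2<\gamma$, and divide the line into equal *cells*. On the set of pairs with $u$ in cell $i$ and $v$ in cell $j\ge i$, replace $g_0(v-u)$ by its infimum. Let $w_{j-i}>0$ be the resulting mass; then $\sum_ddw_d<\infty$. For an interval $W$ of cells and $z\in\mathbb C^W$, put
$$H_W(z)=\sum_{i\le j\in W}w_{j-i}|1-z_iz_j|^2 .$$
Since $\log g_0$ is uniformly continuous, the relative loss of mass tends to zero uniformly with the cell size. Viewing $z$ as a step profile, we can therefore fix the cell size so that
$$H_{\mathbb Z}(z)\ge c_2\quad\text{whenever $z=-1$ far to the left and $z=1$ far to the right.}\tag{C.7}$$
When a polynomial in $z$ is used as a measure, $z_i$ stands for the law of a uniform point in cell $i$.

**Lemma 3.** *For finite $W$ there is $C$ such that, for every real polynomial $f$ in $(z_i)_{i\in W}$ and every $\Lambda\ge2$,*
$$\|f\|_{\Lambda g_0,W}^2\le C\Lambda^CA,\qquad A:=\sup_{z\in\mathbb C^W}|f(z)|^2e^{-(\Lambda-1)H_W(z)} .$$

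*Proof.* The measure $\Phi_{\Lambda g_0,W}$ has the factor $\Phi(z)=\exp\{\Lambda\sum_{i\le j}w_{j-i}(z_iz_j-1)\}$. Let $F_n$ and $R_n$ be the coefficients of $z^n$ in $f\Phi$ and $(1+m_W)\Phi$. By (C.1), it suffices to bound $\sum_nF_n^2/R_n$. The term $n=0$ is at most $A$.

Fix $n\ne0$ and put $|n|=\sum_in_i$. Minimize $\Phi(r)r^{-n}$ over $r\ge0$ having the same support as $n$. A minimizer exists because $w_0>0$. At the minimizer, the numbers $x_{ij}=\Lambda w_{j-i}r_ir_j$ satisfy
$$\sum_{i\le j}x_{ij}(\mathbf e_i+\mathbf e_j)=n ,$$
where the $\mathbf e_i$ are the coordinate vectors.

On the torus $|z_i|^2=r_i$ we have $|\Phi(z)|^2=\Phi(r)e^{-\Lambda H_W(z)}$. The inequality $|1-\xi|^2\ge|\xi|^2/2-1$ also gives $H_W(z)\ge|n|/(4\Lambda)-C$ there. Cauchy's estimate yields
$$F_n^2\le CA\,e^{-|n|/(4\Lambda)}\,\Phi(r)r^{-n}.\tag{C.8}$$

We next bound $R_n$ from below. On the support of $n$ we have $2\Lambda w_0r_i^2\le|n|$ and $1\le n_i\le C\Lambda r_i\max_jr_j$. Hence $r_i\ge C^{-1}(\Lambda|n|)^{-1/2}$ and $C^{-1}|n|^{-1}\le x_{ij}\le|n|$ there.

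Round each $x_{ij}$ down. The resulting deficit in $n$ is a bounded nonnegative integer vector on the support of $n$. Pair off its units, leaving at most one. This gives nonnegative integers $N_{ij}$ with $|N_{ij}-x_{ij}|\le C$ such that $n':=\sum N_{ij}(\mathbf e_i+\mathbf e_j)$ equals $n$ or some $n-\mathbf e_i$.

By exponential tilting, the coefficient of $z^{n'}$ in $\Phi$ is at least $\Phi(r)r^{-n'}$ times the probability that independent Poisson variables with means $x_{ij}$ take the values $N_{ij}$. By Stirling's formula, this probability is at least $C^{-1}|n|^{-C}$. The term $m_W$ supplies the possible extra unit, so
$$R_n\ge C^{-1}(\Lambda|n|)^{-C}\,\Phi(r)r^{-n}.$$
Divide (C.8) by this bound and sum over $n$. □

**Lemma 4.** *There is $K$, independent of the finite interval $W$, such that $H_W(z)\le c_1$ implies $\sum_{i\in W}|z_i-s|^2\le K$ for $s=1$ or for $s=-1$.*

*Proof.* Let $s_i\in\{-1,1\}$ be nearest to $z_i$, and put $u_i=z_i-s_i$. Since $|z_i+s_i|\ge1$, we have $\sum_i|u_i|^2\le c_1/w_0$. Thus $z$ is bounded, and $|z_iz_j-s_is_j|\le C(|u_i|+|u_j|)$. The terms of $H_W$ with $j=i+1$ then show that $(s_i)$ has at most $C$ sign changes. It suffices to prove that one of the two signs occurs a bounded number of times.

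Fix $R$. If both signs occur sufficiently often, there are intervals $W_\pm$ of $R$ cells with $\sum_{i\in W_\pm}|z_i\mp1|^2\le1/R$. Replacing $z$ by $-z$ if necessary, assume that $W_-$ lies to the left of $W_+$. Let $z'$ equal $z$ on the convex hull of $W_-\cup W_+$, equal $-1$ to its left, and equal $1$ to its right.

Pairs inside the hull contribute at most $c_1$ to $H_{\mathbb Z}(z')$. Other pairs at distance at most $R$ contribute at most $C/R$. The bounds on $u$ and on the sign changes give $\sum_i|1-z'_iz'_{i+d}|^2\le Cd$ for $d\ge1$. Therefore
$$H_{\mathbb Z}(z')\le c_1+C/R+C\sum_{d>R}dw_d ,$$
which contradicts (C.7) for large $R$. □

*Proof of Proposition 5.* Let a block consist of $n\ge1/w_0$ cells, so that $m_j$ is an average of $n$ variables $z_i$. We use the classical polynomial approximation to the sign function,
$$p(m)=m\sum_{i<D}\binom{2i}{i}4^{-i}(1-m^2)^i,\qquad D=\lceil\delta\Lambda\rceil .$$
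We choose $\delta$ first and then $n$. Let $W$ be any of the intervals in (C.2), and write $H=H_W(z)$.

$1^0$. *The region $H>c_1$.* The diagonal terms of $H$ give $|m_j|^2\le1+\sqrt H$. Hence $|m_j|$ and $|1-m_j^2|$ are at most $3e^H$. For large $\Lambda$, any sum of terms of $p(m_j)$ is then bounded by
$$e^{D(3+H)}\le e^{C_0\delta\Lambda H},\qquad C_0=2(1+3/c_1).$$
Choose $\delta$ with $c_3:=(1-4C_0\delta)c_1>c$. If $f$ is such a sum, or is $\psi_1-\psi_0$ or $\psi_0\psi_j-1$, then $|f|^2e^{-(\Lambda-1)H}\le Ce^{-c_3\Lambda}$ in this region.

$2^0$. *The region $H\le c_1$.* By Lemma 4, all the $m_j$ in $W$ are within $(K/n)^{1/2}$ of the same sign $s$. Choose $n$ so large that
$$|1-m_j^2|\le3(K/n)^{1/2}\le\min\{1/2,\,e^{-c_1/\delta}\}.$$
The infinite series corresponding to $p$ then sums to $m_j(m_j^2)^{-1/2}=s$. Any sum of its terms with indices at least $i$ is bounded by $3|1-m_j^2|^i$. In particular, $|\psi_j-s|\le3e^{-c_1\Lambda}$. With $1^0$ and Lemma 3, this gives $\epsilon^2\le C\Lambda^Ce^{-c_3\Lambda}\le e^{-c\Lambda}$ for large $\Lambda$.

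$3^0$. *The bound on $\beta$.* The difference $\psi_0-m_0$ is the sum of the terms of $p(m_0)$ with $i\ge1$. By (N3) and (N1), the term with a fixed index $i$ has norm $O(\Lambda^{-i/2})$.

Let $f$ be the sum of the terms with $i\ge i_0$. Since $1-m_0^2$ is an average of the quantities $1-z_iz_j$, we have $|1-m_0^2|^2\le CH$. Steps $1^0$ and $2^0$ therefore give $\sup_z|f|^2e^{-(\Lambda-1)H}=O(\Lambda^{-i_0})$. Taking $i_0$ larger than the exponent in Lemma 3 shows that $\beta\to0$. □

### C.5. Proof of the convergence to zero in Theorem 2

Take $\theta''\in(0,\theta)$, or $\theta''=0$ if $\theta=0$, and put $\Lambda=\lambda-\theta-1$. There is $x_0$ such that $\theta g_1(x)\ge\theta''x^{-2}$ for $x\ge x_0$. For large $\ell$, we also have $g_0\ge\theta''\ell^{-2}$ on $(0,x_0)$. Hence
$$\lambda g(x)\ge\Lambda g_0(x)+\theta''(x\vee\ell)^{-2}.$$
Fix such an $\ell$ as in Proposition 5. Propositions 4 and 5 give, for all $T\ge\ell$,
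$$\Delta_0(T)\le o(1)+Ce^{-c\Lambda/2}T^{s\vee0},\tag{C.9}$$
where the $o(1)$ term does not depend on $T$. Here $c<\gamma$ is arbitrary, and $s$ is any nonzero number above $\max\{\frac12-2\theta'',-\frac12\}$.

If $\theta>1/4$, we can take $s<0$. If $\theta\le1/4$, we can take $s$ arbitrarily close to $(1-4\theta)/2$. So the right-hand side of (C.9) tends to zero in each of the three cases of the theorem. Horizons $T<\ell$ are covered by monotonicity.

It remains to replace $m_0$ by the law of $U$. Given $\delta>0$, there is a fixed finite convex combination $m$ of laws $m_I$ that is within $\delta$ of the law of $U$ in total variation for all large $\lambda$. On any bounded interval, $\lambda g$ is at least a positive constant times $\lambda$. Thus (C.6), (N2) and (N3) give $|(m-m_0)P|_{\rm TV}=O(\lambda^{-1/2})$. Uniformly in $T$,
$$\Delta(T)\le\Delta_0(T)+\delta+O(\lambda^{-1/2}),$$
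and $\delta$ is arbitrary. □
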